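\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand\xx{\boldsymbol{x}}
\newcommand\yy{\boldsymbol{y}}
\newcommand\zz{\boldsymbol{z}}
\newcommand\ww{\boldsymbol{w}}
\newcommand\PP{\boldsymbol{P}}
\newcommand\one{\mathbf{1}}
\newcommand\ii{\mathrm{i}}
\newcommand\av[1]{\langle #1\rangle}

\begin{document}

\title{Rock-Paper-Scissors, Positive Feedback and\\ Biological Diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mai, Panageas, Ratcliff, Vazirani and Yunker showed that species playing rock-paper-scissors coexist when the environment evolves to favor the rare ones. We ask what happens when it evolves to favor the common ones, with strength $\mu>0$. Cyclic competition turns out to stabilize this feedback, much as spin stabilizes a top. For three species, the uniform state is Lyapunov stable if and only if $\mu<3/4$. For any odd number $n$ of species and all but finitely many $\mu<\sin^2(\pi/n)$, most orbits near that state are quasi-periodic; for $\mu>\sin^2(\pi/n)$, or for even $n$, the state is unstable. The protection is typically only local. For three species and almost every $\mu<3/4$, an open set of orbits approaches the boundary exponentially fast and has divergent time averages. Yet for an uncountable null set of strengths, the time average of every interior orbit converges to the uniform state.
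\end{abstract}

\section{Introduction}

Organisms alter the environment in which they compete, and with it the game that they play. Weitz et al.\ \cite{weitz} modeled this for two strategies by coupling replicator dynamics to an equation for the payoff matrix. Mai et al.\ \cite{mai} did the same for $n$ species playing a rock-paper-scissors (RPS) game. Their feedback is negative: the environment drifts towards states that help rare species. They proved that interior orbits stay away from the boundary and that almost all of them are recurrent. Skoulakis et al.\ \cite{sk} recognized the model as a rescaled zero-sum polymatrix game. They proved recurrence for all such games with an interior equilibrium, and convergence of time averages when that equilibrium is unique.

Feedback of the opposite sign also occurs in nature. A plant may build up the soil community that suits it best, so that being common improves its environment. In the standard model of plant-soil feedback \cite{bever,miller} the plants do not otherwise differ in competitive ability, and positive feedback destabilizes coexistence. Since RPS by itself is only neutrally stable, one expects that any amount of positive feedback will destabilize it too. This leads to our question: \emph{does the feedback in the model of \cite{mai} have to be negative for diversity to be maintained?}

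We keep the payoff matrices of \cite{mai} and reverse the motion of the environment. The answer has three parts, in which $\mu>0$ is the strength of the feedback.
\begin{enumerate}
\item For three species, the uniform state is Lyapunov stable exactly when $\mu<3/4$, and the dynamics near it is then recurrent (Theorem \ref{thm:three}).
\item For even $n$ it is always unstable. For odd $n$ it is unstable when $\mu>\sin^2(\pi/n)$, and surrounded by invariant tori of density one for all but finitely many smaller $\mu$ (Theorem \ref{thm:odd}).
\item For three species and almost every $\mu<3/4$, an open set of orbits escapes to the boundary at an exponential rate. For an uncountable set of remaining values no orbit does so, and all interior time averages converge (Theorem \ref{thm:global}).
\end{enumerate}
The arguments of \cite{mai,sk} rest on a conserved quantity with compact level sets. After the reversal, population and environment play a coordination game, and the conserved quantity becomes a \emph{difference} of two barrier functions. It no longer confines orbits, even near the equilibrium.

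\smallskip
\noindent
\textbf{Our techniques:} The system is Hamiltonian, as a special case of \cite{ad} (see also \cite{hof}), and the RPS matrix plays the role of a gyroscopic force. For three species we follow the classical treatment of the Lagrange points in celestial mechanics \cite{ms,sok}: we compute a normal form and apply Arnold's stability theorem. As in that problem, the decisive coefficient vanishes at one parameter value. We settle this value by showing that a coefficient of degree eight is not $23$-adically integral, and hence is not zero. For general odd $n$ we verify the KAM nondegeneracy condition by analytic continuation to $\mu=-\infty$, where it becomes explicit.

Near the boundary we approximate the flow by a piecewise linear map. This is a standard device for replicator dynamics \cite{adp}, and the divergence of time averages near attracting heteroclinic cycles is well known \cite{gaun}. Our map preserves area in a plane, so, as in \cite{lr}, its growth can be read from a circle map. The rotation number of that circle map decides between the two behaviors in part 3.

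\subsection{Model}
\subsubsection{Classic RPS}
There are $n\ge3$ species, indexed modulo $n$, with frequencies $\xx$. Species $j$ beats $j-1$ and loses to $j+1$, so the payoff matrix $\PP$ acts by $(\PP\xx)_j=x_{j-1}-x_{j+1}$.

\subsubsection{Dynamic payoff matrix}
The environment is a probability vector $\ww$, where $w_j$ is the weight of the state that favors species $j$. As in \cite{mai}, the payoffs are $P^{\ww}_{jk}=P_{jk}+\mu(w_j-w_k)$ with $\mu>0$. We study
\begin{equation}\label{eq:dyn}
x_j'=x_j\sum_kP^{\ww}_{jk}x_k,\qquad w_j'=w_j\sum_kw_k(x_j-x_k)\qquad\forall j.
\end{equation}
The only change from \cite{mai} is the sign of the second equation. The \emph{uniform state} $\xx=\ww=\frac1n\one$ is an equilibrium. All orbits considered are interior, that is, have positive coordinates.

\smallskip
\noindent
\textbf{Notation:} We write $\av{\yy}$ for the mean of the coordinates of $\yy$. Products and functions of vectors are taken coordinatewise. A prime on a function of time means $d/dt$, and a dot means $n\,d/dt$. The imaginary unit is $\ii$.

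\section{Preliminaries}
\subsection{Dynamical Systems}
An equilibrium is \emph{Lyapunov stable} if orbits that start close enough to it stay in any prescribed neighborhood for all $t\ge0$. Otherwise it is \emph{unstable}. In the next two theorems, $H$ is a real analytic Hamiltonian near the origin, $I_k=(p_k^2+q_k^2)/2$ in canonical coordinates, $N_{2l}$ is a form of degree $l$ in the $I_k$, and $O_l$ denotes terms of degree at least $l$ in $(p,q)$.

\begin{theorem}[\textbf{Arnold's stability theorem}, in the form of \cite{ms}]\label{thm:arnold}
In two degrees of freedom, let $H=aI_1-bI_2+N_4+\dots+N_{2L}+O_{2L+1}$ with $a,b>0$. If some $N_{2l}$ is nonzero at $(I_1,I_2)=(b,a)$, then the origin is Lyapunov stable.
\end{theorem}

\begin{theorem}[\textbf{KAM at an equilibrium} \cite{poschel,akn}]\label{thm:kam}
Let $H=\sum\omega_kI_k+N_4+O_5$. Suppose that $\sum m_k\omega_k\ne0$ for all integers $m_k$ with $0<\sum|m_k|\le4$, and that the quadratic form $N_4$ is nondegenerate. Then the invariant tori carrying quasi-periodic motion fill a set of Lebesgue density one at the origin.
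\end{theorem}

\subsection{Circle Maps}
Let $f$ be an increasing homeomorphism of $\mathbb R$ with $f(\theta+1)=f(\theta)+1$. Its rotation number $\rho(f)=\lim f^k(\theta)/k$ is continuous and nondecreasing in $f$. It equals $p/q$ exactly when $f^q(\theta)=\theta+p$ has a solution.

\begin{theorem}\label{thm:circle}
Suppose that $f$ consists of finitely many M\"obius pieces per period and that $\rho=\rho(f)$ is irrational. Let $\mathcal V$ be the variation of $\log f'$ over the circle.
\begin{enumerate}
\item[(a)] (\textbf{Denjoy}; see \cite[Ch.~VI]{herman}.) There is a homeomorphism $h$ with $h(\theta+1)=h(\theta)+1$ and $h\circ f=h+\rho$. If $q$ is a continued fraction denominator of $\rho$, then $|\log(f^q)'|\le\mathcal V$ wherever the derivative exists.
\item[(b)] (\textbf{Singularity} \cite{dlm,dms}.) If $f'$ has two discontinuities on the circle, and the product of the ratios $f'(\theta-)/f'(\theta+)$ at them is not $1$, then the invariant measure $dh$ is singular.
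\end{enumerate}
\end{theorem}

\section{Our results}

\begin{theorem}\label{thm:three}
Let $n=3$ and $\mu>0$. The uniform state of (\ref{eq:dyn}) is Lyapunov stable if and only if $\mu<3/4$. In that case almost every point in some neighborhood of it is recurrent.
\end{theorem}

\begin{theorem}\label{thm:odd}
Let $\mu>0$. If $n$ is even, or if $n$ is odd and $\mu>\sin^2(\pi/n)$, the uniform state is unstable. If $n$ is odd, then for all but finitely many $\mu\in(0,\sin^2(\pi/n))$, interior invariant tori carrying quasi-periodic motion fill a set of density one at the uniform state.
\end{theorem}

\begin{theorem}\label{thm:global}
Let $n=3$. There is an uncountable set $\mathcal C\subset(0,3/4)$ of measure zero, accumulating at both endpoints, with the following properties.
\begin{enumerate}
\item[(a)] For all but countably many $\mu\in(0,3/4)\setminus\mathcal C$, there are $c>0$ and a nonempty open set of initial points for which $\min_jx_j(t)\le e^{-ct}$ for all large $t$, and $\frac1t\int_0^t\xx$ has no limit.
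\item[(b)] For $\mu\in\mathcal C$, every interior orbit satisfies $\frac1t\log x_j(t)\to0$ for all $j$, and both $\frac1t\int_0^t\xx$ and $\frac1t\int_0^t\ww$ tend to $\frac13\one$.
\end{enumerate}
\end{theorem}

\begin{definition}[\textbf{Logarithmic coordinates}]
Let $\yy=\log\xx$ and $\zz=\log\ww$, modulo multiples of $\one$. We identify such classes with vectors of sum zero. Put
\[
K(\yy)=\log\av{e^{\yy}}-\av{\yy}=-\av{\log(n\xx)},\qquad H=K(\yy)-\mu K(\zz).
\]
\end{definition}
Modulo $\one$, the dynamics reads
\begin{equation}\label{eq:log}
\yy'=\PP\xx+\mu\ww,\qquad \zz'=\xx .
\end{equation}
Since $\nabla K(\yy)=\xx-\frac1n\one$, this is $(\yy,\zz)'=J\nabla H$ with the constant invertible antisymmetric matrix $J=\left(\begin{smallmatrix}\PP&-I\\ I&0\end{smallmatrix}\right)$. So the flow is Hamiltonian and preserves $H$ and volume.

\subsection{The normal form}
Write $y_j=\sum_{k\ne0}\xi_ke^{-2\pi\ii jk/n}$, define $\zeta_k$ from $\zz$ in the same way, and set $s_k=\sin(2\pi k/n)$. With $\Phi_k=\partial K/\partial\xi_{-k}=\xi_k+\cdots$, equation (\ref{eq:log}) becomes
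\begin{equation}\label{eq:fourier}
\dot\xi_k=2\ii s_k\Phi_k(\xi)+\mu\Phi_k(\zeta),\qquad\dot\zeta_k=\Phi_k(\xi).
\end{equation}
The linearization has eigenvalues
\begin{equation}\label{eq:eig}
\ii\Bigl(s_k\pm\sqrt{s_k^2-\mu}\Bigr).
\end{equation}
Without the RPS term they would be $\pm\sqrt\mu$. Note that $\min_{k\neq0}s_k^2$ is $0$ for even $n$ and $\sin^2(\pi/n)$ for odd $n$.

Now let $n$ be odd and $\mu<\sin^2(\pi/n)$, with negative $\mu$ allowed for the moment. Put $d_k=2\sqrt{s_k^2-\mu}$ and $\omega_k=s_k+d_k/2$. Define complex coordinates $A_k$, $k\ne0$, by
\[
\zeta_k=A_k+\bar A_{-k},\qquad\xi_k=\ii(\omega_kA_k-\omega_{-k}\bar A_{-k}).
\]
Using $\ii d_kA_k=\xi_k+\ii\omega_{-k}\zeta_k$ and $\omega_k\omega_{-k}=-\mu$, we get
\[
\dot A_k=\frac{\ii}{d_k}\frac{\partial H}{\partial\bar A_k},\qquad H_2=\sum_k\omega_kI_k,\qquad I_k=d_k|A_k|^2,
\]
where $H_l$ is the part of $H$ of degree $l$. The Poisson bracket is $\{f,g\}=\sum_k\frac{\ii}{d_k}(f_{A_k}g_{\bar A_k}-f_{\bar A_k}g_{A_k})$. We write $[f]$ for the average of $f$ over the arguments of all the $A_k$.

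A term $g=\text{const}\cdot\prod A_k^{p_k}\bar A_k^{q_k}$ has \emph{frequency} $\Omega(g)=\sum(p_k-q_k)\omega_k$ and \emph{wave number} $\sum(p_k-q_k)k \bmod n$. If $\Omega(g)\ne0$, the time-one map of the generator $g/(\ii\Omega(g))$ removes $g$ from the Hamiltonian, at the cost of terms of higher degree. By cyclic symmetry all terms of $H$ have wave number $0$, and these changes of variables preserve that property.

Removing $H_3$ with $W=\sum_gg/(\ii\Omega(g))$ turns the quartic part into $H_4+\frac12\{H_3,W\}$. No term of $H_3$ contains both $A_k$ and $\bar A_k$, since its third factor would have wave number $0$. So only the brackets $\{\bar g,g\}$ survive averaging, and the quartic normal form is
\begin{equation}\label{eq:N4}
N_4=[H_4]-\sum_{g\text{ in }H_3}\frac1{\Omega(g)}\sum_k\frac1{d_k}\left|\frac{\partial g}{\partial A_k}\right|^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:odd}]
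If $\mu>\min s_k^2$, one of the eigenvalues (\ref{eq:eig}) has positive real part, which gives instability. Let $n$ be odd. The expressions $\sum m_k\omega_k$ and the determinant of $N_4$ are algebraic functions of $\mu$, meromorphic on $(-\infty,\sin^2(\pi/n))$. Each has finitely many zeros unless it vanishes identically. By Theorem \ref{thm:kam}, it suffices to exclude identical vanishing.

The numbers $s_k$ with $1\le k\le(n-1)/2$ are positive and distinct, so $1$ and the corresponding functions $\sqrt{s_k^2-\mu}$ are linearly independent. An identity $\sum m_k\omega_k\equiv0$ of order at most $4$ therefore forces $m_{-k}=-m_k$. Over this range of $k$, it then gives $\sum m_ks_k=0$ with $\sum|m_k|\le2$. Hence all $m_k$ vanish.

For the determinant, let $\mu=-r^2$ with $r\to\infty$, so that $\omega_k/r\to1$ and $d_k/r\to2$. Let $\psi$ be the complex vector with Fourier coefficients $\psi_k=\ii\omega_kA_k$. Then $\yy=\psi+\bar\psi$ and $\zz=O(|\psi|/r)$. In the variables $\psi_k$,
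\[
H_3\to\tfrac16\av{\yy^3},\qquad H_4\to\tfrac1{24}\av{\yy^4}-\tfrac18\av{\yy^2}^2 .
\]
The terms of $\frac16\av{\psi^3}$, $\frac12\av{\psi^2\bar\psi}$ and $\frac12\av{\psi\bar\psi^2}$ have $\Omega/r\to3$, $1$ and $-1$. Write $\operatorname{Var}f=\av{|f|^2}-|\av f|^2$ and $X_k=|\psi_k|^2$. Then (\ref{eq:N4}) and Parseval's identity give
\begin{align*}
N_4&\to\Bigl[\tfrac14\av{|\psi|^4}-\tfrac12\av{|\psi|^2}^2-\tfrac14|\av{\psi^2}|^2
-\tfrac1{24}\operatorname{Var}\psi^2-\tfrac12\operatorname{Var}|\psi|^2+\tfrac18\operatorname{Var}\psi^2\Bigr]\\
&=-\tfrac16\Bigl[\av{|\psi|^4}+2|\av{\psi^2}|^2\Bigr]
=-\tfrac16\Bigl(2\bigl(\textstyle\sum_kX_k\bigr)^2-\sum_kX_k^2+4\sum_kX_kX_{-k}\Bigr).
\end{align*}
The form in parentheses has eigenvalue $-5$ on vectors odd in $k$, eigenvalue $3$ on even vectors of sum zero, and eigenvalue $2n+1$ on constants. It is nondegenerate, and hence so is $N_4$ for large $r$.
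\end{proof}

\subsection{Stability for three species}
From now on $n=3$. Write $\xi=\xi_1$, $\zeta=\zeta_1$ and $\Phi=\partial K/\partial\bar\xi$. Expanding the logarithm,
\begin{equation}\label{eq:K}
K=|\xi|^2+\tfrac16(\xi^3+\bar\xi^3)-\tfrac14|\xi|^4-\tfrac18|\xi|^2(\xi^3+\bar\xi^3)+O_6 .
\end{equation}
For $0<\mu<3/4$, put $A=A_1$, $B=\bar A_{-1}$, $a=\omega_1$, $b=-\omega_{-1}$ and $d=a-b$. Then $a>b>0$ and
\[
a+b=\sqrt3,\quad ab=\mu,\quad\zeta=A+B,\quad\xi=\ii(aA+bB),\quad H_2=d(a|A|^2-b|B|^2).
\]
Terms of wave number $0$ have frequency $pa+qb$ with $3\mid p+q$. In degree $3$ the frequencies are $\pm((3-k)a+kb)$ with $0\le k\le3$. In degree $4$ they are $p(a-b)$, and $p=0$ only for functions of $|A|^2,|B|^2$. So the normal form exists through degree $4$ for \emph{every} $\mu\in(0,3/4)$, even if $a=2b$ or $a=3b$. Let $D_{2l}$ be the value of $N_{2l}$ at $|A|^2=b$, $|B|^2=a$. By Theorem \ref{thm:arnold}, stability follows once some $D_{2l}$ is nonzero.

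\begin{lemma}\label{lem:D4}
$D_4=-\dfrac{\mu\,\Gamma(\mu)}{6(6+\mu)}$, where $\Gamma(\mu)=10\mu^3+29\mu^2+24\mu-36$.
\end{lemma}
\begin{proof}
At the point in question, $[|\zeta|^4]=3+2\mu$ and $[|\xi|^4]=\mu^2(3+2\mu)$. Thus $[H_4]=\frac14\mu(1-\mu)(3+2\mu)$. The terms of $H_3$ are
\[
g_k=-\tfrac16\tbinom3k(\ii a^{3-k}b^k+\mu)A^{3-k}B^k\qquad(0\le k\le3)
\]
and their conjugates. The pair $g_k,\bar g_k$ contributes $(|\partial_Bg_k|^2-|\partial_Ag_k|^2)/(d\,\Omega(g_k))$ to (\ref{eq:N4}). For $k=0,3$ and for $k=1,2$ we obtain, respectively,
\begin{align*}
-\frac{(a^6+\mu^2)b^2}{12ad}+\frac{(b^6+\mu^2)a^2}{12bd}&=\frac{\mu(1-\mu)(3-\mu)}{12},\\
-\frac{\mu^2}{4d}\left(\frac{(1+a^2)(4ab-b^2)}{2a+b}-\frac{(1+b^2)(4ab-a^2)}{a+2b}\right)&=-\frac{\mu^2(6+7\mu+5\mu^2)}{4(6+\mu)}.
\end{align*}
Here we used $a^3-b^3=d(3-\mu)$ and $(2a+b)(a+2b)=6+\mu$. Adding the three contributions gives the formula.
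\end{proof}

The cubic $\Gamma$ has one positive root $\mu_*=0.7194\ldots$, and it lies in our interval.

\begin{lemma}\label{lem:D8}
At $\mu=\mu_*$ the normal form exists to every order, and $D_8\ne0$.
\end{lemma}
\begin{proof}
$\Gamma$ has no root modulo $17$, so it is irreducible over $\mathbb Q$. Since $\mu_*=3ab/(a+b)^2$ is irrational, so is $a/b$. This gives the first claim.

Since $\Gamma(6)=23\cdot144$, the field $\mathbb Q(\ii,a,b)$ has a prime $\mathfrak p$ above $23$ with $\mu_*\equiv6$. Let $\mathcal O$ be its local ring; congruences are modulo $\mathfrak p$. The numbers $a,b$ are units, and $(4a-b)(4b-a)=25\mu_*-12\equiv0$. The algebra that follows is symmetric under exchanging $(a,A)$ with $(b,B)$, so we may assume that $\epsilon=4b-a\equiv0$. Then $d\equiv3b$ is a unit.

Treat $A,\bar A,B,\bar B$ as independent variables, and work through degree $8$. The coefficients of $H$, and the rational coefficients of the Lie series, lie in $\mathcal O$. The nonzero frequencies in degrees $3$, $4$ and $5$ are congruent to $\pm3b,\pm6b,\pm9b,\pm12b$ or $\pm15b$, with the sole exception of $\pm\epsilon$. So changes of variables defined over $\mathcal O$ bring $H$ to the form
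\begin{equation}\label{eq:partial}
H_2+N_4+(g+\bar g)+\tilde H_6+\tilde H_7+\tilde H_8,\qquad g=\beta\bar AB^4,
\end{equation}
with all coefficients in $\mathcal O$.

Now remove $g+\bar g$ with the generator $W_5=(g-\bar g)/(\ii\epsilon)$. This adds $\frac12\{g+\bar g,W_5\}$ in degree $8$. Normalizing degree $6$ with a generator $W_6$ adds $\{N_4,W_6\}$ in degree $8$, and this has average zero. Normalizing degree $7$ does not affect degree $8$. Averaging as in (\ref{eq:N4}), we find
\[
N_8=[\tilde H_8]+\frac{\beta\bar\beta}{d\epsilon}|B|^6(|B|^2+16|A|^2),
\qquad\text{so}\qquad
D_8\in\frac{\beta\bar\beta\,a^3(a+16b)}{d\epsilon}+\mathcal O .
\]
The factor $a+16b\equiv20b$ is a unit. If $\beta$ and $\bar\beta$ are units too, then $D_8\notin\mathcal O$, and we are done.

Suppose $\beta\equiv0$, and pass to the residue field. Put $\lambda=\ii b$. Then $\ii\sqrt3=5\lambda$, $\mu=-4\lambda^2$ and $\lambda^2=10$. Let $q$ be a formal variable with $\dot q=\lambda q$. Modulo $q^5$, the equations of (\ref{eq:partial}) have the solution $B=q$, $A=\bar A=\bar B=0$. Our changes of variables respect wave numbers. Undoing them, we get a solution modulo $q^5$ of
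\[
\dot\xi=5\lambda\Phi(\xi)-4\lambda^2\Phi(\zeta),\quad\dot\zeta=\Phi(\xi),\qquad
\dot{\bar\xi}=-5\lambda\bar\Phi(\xi)-4\lambda^2\bar\Phi(\zeta),\quad\dot{\bar\zeta}=\bar\Phi(\xi)
\]
of the form $\xi=\lambda q+u_4q^4$, $\zeta=q+v_4q^4$, $\bar\xi=u_2q^2$, $\bar\zeta=v_2q^2$. By (\ref{eq:K}), the last two equations give $2\lambda v_2=u_2+\lambda^2/2$ and $2\lambda u_2=-14\lambda^2v_2-2\lambda^2$. Therefore
\[
v_2=(\lambda-2)/18,\qquad u_2=-\lambda(7\lambda+4)/18 .
\]
The coefficients of $q^4$ in $\Phi(\xi)$ and $\Phi(\zeta)$ are $u_4+R_u$ and $v_4+R_v$, where
\begin{align*}
R_u&=\tfrac12u_2^2-\tfrac12\lambda^2u_2-\tfrac18\lambda^4=\lambda^2(94\lambda^2+128\lambda+16)/648,\\
R_v&=\tfrac12v_2^2-\tfrac12v_2-\tfrac18=(\lambda^2-22\lambda-41)/648 .
\end{align*}
The first two equations give $4\lambda u_4=5\lambda(u_4+R_u)-4\lambda^2(v_4+R_v)$ and $4\lambda v_4=u_4+R_u$. Together these force $R_u=\lambda R_v$. But in characteristic $23$, with $\lambda^2=10$,
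\[
648(R_u-\lambda R_v)=\lambda(94\lambda^3+127\lambda^2+38\lambda+41)=12\lambda^2\ne0 .
\]
Hence $\beta$ is a unit. Exchanging barred and unbarred variables and taking $\lambda=-\ii b$ shows the same for $\bar\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
For $\mu<3/4$, stability follows from Lemmas \ref{lem:D4} and \ref{lem:D8}. The forward orbit of a small ball is then a bounded forward invariant set, so Poincar\'e's recurrence theorem applies to it. For $\mu>3/4$, instability follows from (\ref{eq:eig}).

For $\mu=3/4$ we use a Lyapunov function, as in \cite{sok}. Put $\eta=\xi-\ii\frac{\sqrt3}2\zeta$. For every $\mu$,
\[
\dot\zeta=H_{\bar\eta},\qquad\dot\eta=-H_{\bar\zeta},\qquad
H_2=|\eta|^2+\ii\tfrac{\sqrt3}2(\zeta\bar\eta-\bar\zeta\eta)+(\tfrac34-\mu)|\zeta|^2 .
\]
The part $H_3$ is a holomorphic cubic in $(\eta,\zeta)$ plus its conjugate. On holomorphic cubics, $\{\cdot,H_2\}$ has eigenvalues $\ii((3-k)a+kb)$, which are nonzero also when $a=b$. So $H_3$ can be removed for all $\mu\in(0,3/4]$, and the new quartic part depends continuously on $\mu$. Since it has wave number $0$, its restriction to $\eta=0$ is a multiple of $|\zeta|^4$. Let $\kappa$ be the coefficient at $\mu=3/4$.

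For $\mu<3/4$, the average of this quartic over the torus $|A|^2=b$, $|B|^2=a$ is $D_4$. As $\mu\uparrow3/4$, on this torus $\eta=\frac{\ii d}2(A-B)\to0$ and $[|\zeta|^4]\to9/2$, while $D_4\to-3/64$. Thus $\kappa=-1/96$. In the new coordinates, with $r^2=|\eta|^2+|\zeta|^2$, the function $L=\operatorname{Re}(\bar\eta\zeta)$ satisfies
\[
\dot L=\operatorname{Re}(\bar\eta H_{\bar\eta}-\bar\zeta H_{\bar\zeta})=|\eta|^2+\tfrac1{48}|\zeta|^4+O(|\eta|r^3+r^5).
\]
This is positive for small $r>0$, and $L$ takes positive values arbitrarily near the origin. Lyapunov's instability theorem completes the proof.
\end{proof}

\subsection{Three species near the boundary}
Fix $\mu\in(0,3/4)$. Near the boundary the species dominate in turn, and species $j$ takes over on the section $\Sigma_j=\{y_j=y_{j-1}>y_{j+1}\}$. The \emph{triple} of a point of $\Sigma_j$ is $Z=(z_j,z_{j+1},z_{j+2})$, modulo $\one$.

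\begin{definition}[\textbf{Successor}]
Let $Z=(Z_0,Z_1,Z_2)$ be a nonzero triple, let $m=\max(Z_1,Z_2)$, and let $\chi\in[0,1]$. Put $\phi(s)=(1-\mu)s$ for $s\ge0$ and $\phi(s)=(1+\mu\chi)s$ for $s\le0$. Define $Z_3>Z_0$ by
\begin{equation}\label{eq:step}
\phi(Z_3-m)-\phi(Z_0-m)=\mu(3\max Z-Z_0-Z_1-Z_2).
\end{equation}
We call $(Z_1,Z_2,Z_3)$ a \emph{successor} of $Z$, provided that $\chi=1$ if $Z_1>Z_2$ and $\chi=0$ if $Z_1<Z_2$.
\end{definition}
An equivalent form of (\ref{eq:step}) is
\begin{equation}\label{eq:step2}
\phi(Z_3-m)=\mu|Z_1-Z_2|+(Z_0-m)\cdot
\begin{cases}1+\mu&\text{if }Z_0\ge m,\\ 1+\mu\chi-\mu&\text{if }Z_0\le m.\end{cases}
\end{equation}
The successor is unique except on the ray $\mathcal R=\{Z_0<Z_1=Z_2\}$, where $\chi$ affects its length but not its direction. The \emph{standard} successor uses $\chi=0$ on $\mathcal R$.

\begin{lemma}\label{lem:stage}
Fix $E>0$. For every large enough $R$ there is $C$ such that the following hold for orbits with $|H|\le E$.
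\begin{enumerate}
\item[(i)] An orbit starting on $\Sigma_j$ with $|\zz(0)|\ge R$ reaches $\Sigma_{j+1}$ at a time $\tau$, with $\int_0^\tau(1-x_j)\,dt\le C$. Both $\tau$ and $|\zz(t)|$, for $0\le t\le\tau$, lie between $|\zz(0)|/C$ and $C|\zz(0)|$. We call this piece of orbit a \emph{stage}.
\item[(ii)] Take a sequence of stages whose initial triples, divided by numbers $r_l\to\infty$, converge to $Z\ne0$. Then every limit point of their final triples, divided by $r_l$, is a successor of $Z$.
\item[(iii)] An orbit that starts with $|\zz|=R$ and stays in $|\zz|\ge R$ for time $C$ meets some $\Sigma_j$ within that time.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $j=0$. Since $K(\yy)=\max\yy-\av{\yy}+O(1)$, conservation of $H$ shows that $|\yy|$ is large whenever $|\zz|$ is. On $\Sigma_0$ it shows that $\ell=y_0-y_1$ equals the right side of (\ref{eq:step}) up to $O(1)$. By (\ref{eq:log}),
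\begin{equation}\label{eq:gaps}
(y_0-y_2)'=1-3x_1+\mu(w_0-w_2),\qquad(y_1-y_0)'=1-3x_2+\mu(w_1-w_0).
\end{equation}
Both rates are at most $3$ in absolute value. Let $c=(1-\mu)/2$ and $L=\log(3/c)$. While $y_0-y_1\ge L$, the gap $y_0-y_2$ grows at rate at least $c$. While $y_0-y_2\ge L$, the gap $y_0-y_1$ shrinks at rate at least $c$.

For (iii), say $y_0$ is the largest coordinate initially. As long as it remains so, one of the two gaps exceeds $L$. So $y_0-y_2$ is at least $L$ from time $L/c$ on, and $y_0-y_1$ then falls to $0$ in bounded time.

For (i), the same happens. Moreover, $y_0-y_1$ needs time at least $(\ell-L)/3$ to fall to $L$. By then $y_0-y_2$ is so large that it stays above $L$ during the remaining time, which is at most $L/c$. Hence $x_2(t)=O(e^{-ct})$ and $x_1(t)=O(e^{-c(\tau-t)})$. This bounds the integral and gives
\[
\zz(t)=(Z_0+t,Z_1,Z_2)+O(1)\qquad(0\le t\le\tau).
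\]
It follows that $w_0(t)$ differs from the indicator of $\{Z_0+t>m\}$ by $O(e^{-|Z_0+t-m|})$. Let $\chi$ be the average of $w_1/(w_1+w_2)$ over the times in $[0,\tau]$ with $Z_0+t<m$, or its initial value if there are none. Integrating the second equation in (\ref{eq:gaps}) gives $\ell=\phi(Z_0+\tau-m)-\phi(Z_0-m)+O(1)$. Thus $Z_0+\tau=Z_3+O(1)$, with $Z_3$ computed from this $\chi$.

The difference $Z_3-Z_0$ is positive, continuous in $(Z,\chi)$, and homogeneous of degree one in $Z$. The segment from $Z$ to $(Z_3,Z_1,Z_2)$ avoids the zero class, because when $Z_1=Z_2$ the numbers $Z_0-m$ and $Z_3-m$ have the same sign. Compactness now gives the remaining bounds in (i).

Finally, $\chi$ is within $O(e^{-|Z_1-Z_2|})$ of the indicator of $Z_1>Z_2$. This proves (ii), since any $\chi$ is allowed when the limit has $Z_1=Z_2$.
\end{proof}

Let $Q$ be the set of triples $(-u,0,-v)$ with $u\ge0$ and $v>0$, which we write as pairs $(u,v)$. Give them the size $\|(u,v)\|=u+v$ and the direction $\theta=u/(u+v)\in[0,1)$. With $\alpha=\mu^2/(1-\mu)^2$ and $\gamma=\mu^2/(1-\mu^2)$, define
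\begin{align*}
F(u,v)&=\begin{cases}
\bigl(U,\ v-u+(1-2\mu)U\bigr),\quad U=u+\alpha(v-u),&\text{if }u\le\mu v,\\
\bigl(u+\gamma(u+v),\ v-\gamma(u+v)\bigr)&\text{if }u\ge\mu v,\end{cases}\\
G(U,V)&=\Bigl(-\frac V{1-\mu},\ (1-\mu)U-\frac{1-2\mu}{1-\mu}V\Bigr).
\end{align*}
The map $F$ is continuous, and all three linear maps have determinant $1$.

\begin{lemma}\label{lem:return}
Every chain of successors enters $Q$ within a bounded number of steps. For standard successors, the first return map to $Q$ is $T=G^kF$, where $k\ge0$ is least such that the second coordinate is positive.
\end{lemma}
\begin{proof}
If $Z_2$ is the strictly largest entry of $Z$, give $Z$ the \emph{code}
\[
U=Z_2-Z_1>0,\qquad V=(1-\mu)(Z_2-Z_0)-\mu U .
\]
Then (\ref{eq:step2}) reads $\phi(Z_3-Z_2)=-V$. If $V>0$, the successor is $(U,V)\in Q$. If $V=0$, it lies on $\mathcal R$, and its standard successor is $G(U,0)\in Q$. If $V<0$, the successor has the code $G(U,V)$. On negative slopes $s=V/U$, the map $G$ acts by
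\begin{equation}\label{eq:g}
g(s)=1-2\mu-(1-\mu)^2/s\ \ge\ s+3-4\mu ,
\end{equation}
where we used the AM--GM inequality. Codes have $s>-\mu$, so they reach $Q$ in a bounded number of steps. A triple that has no code and lies outside $Q\cup\mathcal R$ has $Z_0\ge m$, and then its successor has a code.

It remains to start from $(-u,0,-v)\in Q$ and apply (\ref{eq:step2}) twice. If $u\le\mu v$, the new entries are $Z_3=\frac{\mu v-u}{1-\mu}$ and $Z_4=Z_3+\frac{u+\mu Z_3}{1-\mu}$. If $u\ge\mu v$, they are $Z_3=\frac{\mu v-u}{1+\mu}$ and $Z_4=\frac{\mu(u+v)}{1-\mu^2}$. In both cases $(0,-v,Z_3)\notin Q$, and $(-v,Z_3,Z_4)$ has the code $F(u,v)$.
\end{proof}

Inequality (\ref{eq:g}) shows that the threshold $3/4$, found above at the equilibrium, appears again at the boundary.

\begin{lemma}\label{lem:f}
The action of $T$ on directions is a piecewise M\"obius circle homeomorphism. It has a lift $f=f_\mu$ with the following properties.
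\begin{enumerate}
\item[(i)] $f'(\theta)=\|T(\theta,1-\theta)\|^{-2}$. On the circle, $f'$ is discontinuous exactly at $0$ and $f^{-1}(0)$, and the product of its jump ratios is $(1-\mu^2)^2$.
\item[(ii)] On each compact parameter interval, $f_\mu(\theta)$ is continuous and semialgebraic in $(\mu,\theta)$, $\theta\in[0,1]$, and there is $c>0$ with $f_{\mu'}\ge f_\mu+c(\mu'-\mu)$ for $\mu'>\mu$.
\item[(iii)] $\rho(\mu)=\rho(f_\mu)$ is continuous and nondecreasing, and maps $(0,3/4)$ onto $(0,\infty)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\Theta(s)=1/(1+s)$ for $s\ge0$ and $\Theta(s)=1+\Theta(g(s))$ for $s<0$. The recursion ends by (\ref{eq:g}). Since $g$ increases and $g(0-)=+\infty$, the function $\Theta$ is continuous and strictly decreasing. Let $\sigma(\theta)$ be the slope of $F(\theta,1-\theta)$, and set $f=\Theta\circ\sigma$ on $[0,1]$. This is continuous and strictly increasing, and modulo $1$ it is the direction of $T$. Direct substitution gives
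\begin{equation}\label{eq:glue}
\sigma(1)=-\mu^2,\qquad GF(1,0)=F(0,1)/(1+\mu).
\end{equation}
So $f(1)=f(0)+1$, and $f$ extends to a lift.

(i) The formula holds because the determinants are $1$. As $\theta$ increases through $f^{-1}(0)$, one more factor $G$ appears in $T$. This multiplies $\|T\|$ by $1-\mu$, since $G(1,0)=(0,1-\mu)$. As $\theta$ passes from $1$ to $0$, (\ref{eq:glue}) shows that $\|T\|$ is multiplied by $1+\mu$. Elsewhere $T$ is continuous.

(ii) On a compact parameter interval the recursion has bounded depth, which gives the first claim. For $s<0$, the function $g$ decreases with $\mu$. By induction on the depth, $\Theta$ is nondecreasing in $\mu$. In the two cases in the definition of $F$,
\[
\sigma=1-2\mu+\frac{v-u}{u+\alpha(v-u)}\qquad\text{and}\qquad\sigma=\frac1{\theta+\gamma}-1 .
\]
So $\sigma$ is bounded, and $\partial_\mu\sigma$ is bounded above by a negative constant. The same is true of $\Theta'$ on bounded sets. The inequality follows.

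(iii) As $\mu\to0$, we have $f_\mu\to\mathrm{id}$, so $\rho\to0$. By (ii), $f_\mu>\mathrm{id}$, so $\rho>0$. At $\mu=3/4$, the map $g$ fixes $-1/4$ and $\sigma(1)<-1/4$, so all iterates of $\sigma(1)$ are negative. Hence $f_\mu(1)\to\infty$ and $\rho\to\infty$ as $\mu\uparrow3/4$.
\end{proof}

We define $\mathcal C=\{\mu:\rho(\mu)\notin\mathbb Q\}$. By Lemma \ref{lem:f}(iii), it is uncountable and accumulates at $0$ and $3/4$. That breaks make irrational rotation numbers rare was discovered by Khanin and Vul \cite{kv}; see also \cite{khm}. For completeness we give a proof that covers our family.

\begin{lemma}\label{lem:null}
$\mathcal C$ has measure zero.
\end{lemma}
\begin{proof}
A monotone function has a finite derivative almost everywhere. We show that $\rho$ has none at any $\mu\in\mathcal C$. Otherwise, by Lemma \ref{lem:f}(ii), there is $L>0$ such that $\rho(f+\epsilon)\le\rho+L\epsilon$ for small $\epsilon>0$.

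Take $h$ from Theorem \ref{thm:circle}(a) and a large continued fraction denominator $q$ of $\rho$. Put $\epsilon=1/(2Lq^2)$ and $\tilde f=f+\epsilon$. Some $\theta$ satisfies $h(\tilde f^q\theta)-h(\theta)\le q\rho(\tilde f)\le q\rho+\frac1{2q}$. The intervals
\[
J_k=h^{-1}\bigl(h(\theta)+k\rho+[0,\tfrac1{2q}]\bigr),\qquad1\le k\le q,
\]
are disjoint modulo $1$, and $f(J_k)=J_{k+1}$. So $f^{q-k}$ has distortion at most $e^{\mathcal V}$ on $J_k$.

The points $f^{q-k}\tilde f^k\theta$, $0\le k\le q$, increase from $f^q\theta$ to $\tilde f^q\theta$, and hence lie in $J_q$. The $k$-th gap between them is the image under $f^{q-k}$ of a subinterval of $J_k$ of length $\epsilon$. Therefore $\sum_k\epsilon/|J_k|\le e^{\mathcal V}$.

Let $\varphi_q$ equal $1/(2q|J_k|)$ on $J_k$ and $0$ elsewhere on the circle. Then $\int\varphi_q=\frac12$ and $\int\varphi_q^2\le Le^{\mathcal V}/2$. Let $\varphi$ be a weak $L^2$ limit along a subsequence. The measures $\varphi_q\,d\theta$ and $dh$ give the same mass to each $J_k$, and $\max_k|J_k|\to0$. Thus $\varphi\,d\theta\le dh$, with $\int\varphi=\frac12$. This contradicts Theorem \ref{thm:circle}(b), which applies by Lemma \ref{lem:f}(i).
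\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
(a) Fix a rational $p/q>0$. By Lemma \ref{lem:f}, for each $\theta$ there is a unique $\mu=M(\theta)$ with $f_\mu^q(\theta)=\theta+p$. The function $M$ is continuous, periodic, and semialgebraic on $[0,1]$, and its range is $\rho^{-1}(p/q)$. Discard $M(0)$, the critical values of $M$, and its values at points where it is not $C^1$. This removes finitely many parameters for each $p/q$, and countably many in all.

For any other $\mu$ in the range, there is $\theta_0$ with $M(\theta_0)=\mu$ and $M'(\theta_0)>0$. The periodic orbit of $\theta_0$ avoids $0$, so $f^q$ is $C^1$ near $\theta_0$. For $\theta$ slightly above $\theta_0$, Lemma \ref{lem:f}(ii) gives $f_\mu^q(\theta)\le\theta+p-c(M(\theta)-\mu)$. Hence $(f^q)'(\theta_0)<1$. By Lemma \ref{lem:f}(i), $T^q$ stretches the ray with direction $\theta_0$.

Choose a small closed interval $J$ around $\theta_0$ that $f^q-p$ maps into its interior, and over which $T^q$ multiplies sizes by at least a constant greater than $1$. For small $J$, on the cone over $J$ the map $T^q$ consists of a fixed number $N$ of successor steps, none of which starts on $\mathcal R$. By Lemma \ref{lem:stage}(ii) and compactness, when $|H|\le1$, $N$ stages take a triple $Z$ in this cone to $T^qZ+o(|Z|)$ as $|Z|\to\infty$. So they map the far part of the cone into itself, and multiply sizes by at least some $\Lambda>1$.

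The points of $\Sigma_0$ with $|H|<1$ and with triple interior to this far part form an open subset of $\Sigma_0$. It is nonempty, since $y_0-y_1$ can be chosen to make $H=0$. The flow is transverse to it by (\ref{eq:gaps}), so the orbits through it fill an open set.

Along such an orbit, let the stages begin at times $t_k$. Geometric growth and Lemma \ref{lem:stage}(i) show that $t$, $|\zz(t)|$ and $t_{k+1}-t_k$ are comparable for $t\in[t_k,t_{k+1}]$, $k\ge1$. Hence, for some $c>0$ and all large $t$,
\[
-\av{\log(3\xx)}=H+\mu K(\zz)\ge ct,
\]
which gives $\min_jx_j\le e^{-ct}$. If $\frac1t\int_0^t\xx$ had a limit, the averages of $\xx$ over $[t_k,t_{k+1}]$ would have the same limit. By Lemma \ref{lem:stage}(i), they approach the three vertices in turn. So there is no limit.

(b) Let $\mu\in\mathcal C$. We claim that $|\zz(t)|=o(t)$ on every orbit. Suppose instead that $|\zz(t_l)|\ge\epsilon t_l$ for some $\epsilon>0$ and $t_l\to\infty$. Take $R>|\zz(0)|$ in Lemma \ref{lem:stage}, and consider the last time before $t_l$ at which $|\zz|=R$. A bounded time later the orbit meets a section, and from then until $t_l$ it runs through consecutive stages. Each stage changes $|\zz|$ by a bounded factor, so the number of these stages tends to infinity.

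List their initial triples backwards, divide by $|\zz(t_l)|$, and pass to a diagonal subsequence. We get nonzero triples $Z^0,Z^{-1},Z^{-2},\dots$, each a successor of the one listed after it. The completed stages last at most $t_l$ in total, so $\sum_{k\ge1}|Z^{-k}|\le C/\epsilon$. In particular $Z^{-k}\to0$.

By Lemma \ref{lem:return}, infinitely many of these triples lie in $Q$. Call them $Y_0,Y_{-1},\dots$. Their directions $\theta_{-k}$ form a backward orbit of $f$, which meets $0$ at most once because $\rho$ is irrational. After dropping finitely many terms, the orbit avoids both breaks and all successors are standard. Lemma \ref{lem:f}(i) then gives
\[
(f^k)'(\theta_{-k})=\|Y_{-k}\|^2/\|Y_0\|^2\to0 .
\]
This contradicts Theorem \ref{thm:circle}(a) and proves the claim.

Conservation of $H$ now gives $|\yy(t)|=o(t)$, so $\frac1t\log x_j\to0$. Integrating (\ref{eq:log}), the time averages of $\xx$ and of $\PP\xx+\mu\ww$ tend to $0$ modulo $\one$. Hence the time averages of $\xx$ and $\ww$ tend to $\frac13\one$.
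\end{proof}

\section{Discussion}
Negative feedback is not needed for three cyclically competing species to coexist. What it provides in \cite{mai} is coexistence from \emph{every} interior starting point. Under positive feedback of almost any strength below $3/4$, a nearly balanced community stays balanced forever, while an open set of unbalanced ones collapses towards the boundary. The stability is of the conservative kind, and our proofs do not cover perturbations that destroy the Hamiltonian structure.

Several questions remain. For odd $n\ge5$ the invariant tori do not separate an energy level, so Theorem \ref{thm:odd} does not give Lyapunov stability; do some nearby orbits drift away? For $\mu\in\mathcal C$ we have excluded exponential approach to the boundary, but not slower approach. Finally, for $n=3$ and $\mu\ge3/4$, we do not know whether a set of orbits of positive measure can stay bounded away from the boundary.

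\end{document}
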